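# SHARP RATIO CONDITIONS FOR A VISCOSITY SCHEME FOR EQUILIBRIUM PROBLEMS, ASYMPTOTICALLY NONEXPANSIVE MAPPINGS AND A GENERAL SYSTEM OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao's viscosity scheme in Hilbert space combines an equilibrium resolvent, two projected forward steps and the powers $T^n$ of an asymptotically nonexpansive mapping. Its strong convergence was proved under the condition $(h_n-1)/\alpha_n\to0$, where $h_n$ is a Lipschitz constant of $T^n$ and $\alpha_n$ is the weight of a $\rho$-contraction. Keeping the other hypotheses, we find the best upper bound on $L=\limsup\gamma_n(h_n-1)/\alpha_n$ that guarantees convergence, $\gamma_n$ being the weight of $T^n$. For arbitrary sequences it is $L<1-\rho$. For nonincreasing $\{h_n\}$ it is $L<(1-\rho)/\Lambda$, where $\Lambda<1$ is determined by the two step sizes through a transcendental equation. At both critical values we construct weights and infinite-dimensional data for which the iterates are unbounded.

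*Mathematics Subject Classification:* 47H09, 47H10, 47J25.

*Keywords:* Asymptotically nonexpansive mapping, viscosity approximation, general system of variational inequalities, best constant, logarithmic spiral.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the nearest point map onto $C$. A mapping $T:C\to C$ is *asymptotically nonexpansive with constants* $h_n\ge1$ if $T^n$ is $h_n$-Lipschitz and $h_n\to1$ [9]. Its fixed point set is $F(T)$. A $\rho$-contraction is a $\rho$-Lipschitz mapping with $0\le\rho<1$.

For $F:C\times C\to\mathbb R$, put $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. We impose the usual conditions, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$, and let $B:C\to H$ be $\beta$-inverse-strongly monotone. Fix $\lambda\in(0,2\alpha)$ and $\mu\in(0,2\beta)$. The general system of Ceng, Wang and Yao [3] asks for $x^*,y^*\in C$ with

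$$\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad\langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0\qquad\forall x\in C.$$

Equivalently, $y^*=P_C(I-\mu B)x^*$ and $x^*$ lies in the fixed point set $\Gamma$ of $G=P_C(I-\lambda A)P_C(I-\mu B)$.

To find a point of $\Omega=F(T)\cap EP(F)\cap\Gamma$, Zhao [18] took a $\rho$-contraction $f:C\to C$, a point $x_1\in C$, and the scheme

$$\begin{cases}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ v_n=Gu_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nv_n.\end{cases}\tag{1.1}$$

We call the following the *standing conditions*:

(i) $\Omega\ne\emptyset$, $\alpha_n>0$, $\beta_n,\gamma_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$;

(ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(iii) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(iv) $r_*:=\inf r_n>0$;

(v) $\|T^{n+1}x-T^nx\|\to0$ uniformly on bounded subsets of $C$.

Zhao proved strong convergence when, in addition, $r_{n+1}-r_n\to0$ and

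$$(h_n-1)/\alpha_n\to0.\tag{1.2}$$

Iteration with the powers $T^n$ goes back to Schu [15]. Conditions of type (1.2) appear in Lim and Xu [13] and in Chidume, Li and Udomene [4]. For a different scheme, based on Cesàro means, Shioji and Takahashi [16] use a condition that permits a positive ratio. Recent sharp results concern vanishing resolvent parameters [19] and Halpern iteration for a single Lipschitz mapping [2, 8]. We know of no earlier determination of the best constant that can replace zero in (1.2) for (1.1).

In this paper we find that constant. Put

$$\kappa_A=\frac{2\alpha}{2\alpha-\lambda},\qquad\kappa_B=\frac{2\beta}{2\beta-\mu},\qquad\kappa=1+\kappa_A+\kappa_B.$$

The function $(1+\log t)/t$ increases from $0$ to $1$ on $[1/e,1]$. We may therefore define $\tau\in(1/e,1)$ and $\Lambda\in(0,1)$ by

$$\frac{1+\log\tau}{\tau}=1-\frac1\kappa,\qquad\Lambda=\tau(1-\log\tau).\tag{1.3}$$

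Let $L=\limsup\gamma_n(h_n-1)/\alpha_n$ and assume the standing conditions. A routine refinement of the usual estimates shows that $L<1-\rho$ suffices, and we show that this is optimal for arbitrary sequences. Our main result is that, for nonincreasing $\{h_n\}$, the optimal condition is $L<(1-\rho)/\Lambda$. Thus the tolerable expansion of $T^n$ depends on the step sizes of the variational system. The factor $1/\Lambda$ is about $1.11$ for $\lambda=\alpha$, $\mu=\beta$, and it tends to $1$ as either step approaches its upper limit. Optimality refers to the whole class of admissible weights, not to each prescribed sequence $\{\alpha_n\}$.

The sufficiency proof starts from an equivalent metric of the kind used by Goebel and Kirk [10]. We pass to its path metric and apply a Hardy-type inequality. The matching example is built from retractions onto a truncated logarithmic spiral. Such spirals are familiar from the study of nearly isometric mappings; compare John [11].

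We first recall some known facts and then prove the lemmas that are specific to our problem.

**Lemma 1.1** ([1, 6]). *Under (A1)–(A4), for $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ with $F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

**Lemma 1.2** ([5, 9]). *If $T:C\to C$ is asymptotically nonexpansive, then $F(T)$ is closed and convex. If $z_n\rightharpoonup z$ in $C$ and $z_n-Tz_n\to0$, then $Tz=z$.*

**Lemma 1.3** ([17]). *Let $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

**Lemma 1.4** (cf. [7]). *For $p\in\Omega$, the sequences in (1.1) satisfy*

$$\|v_n-p\|^2\le\|x_n-p\|^2-\|x_n-u_n\|^2-\frac{\|u_n-v_n\|^2}{\kappa-1}\le\|x_n-p\|^2-\frac{\|x_n-v_n\|^2}{\kappa}.$$

*Proof.* Say that $S$ has constant $k$ if $\|Sx-Sy\|^2\le\|x-y\|^2-\frac1k\|(I-S)x-(I-S)y\|^2$. These constants add under composition, because $\|a\|^2/k+\|b\|^2/k'\ge\|a+b\|^2/(k+k')$. The mappings $T_r$, $P_C$, $I-\lambda A$ and $I-\mu B$ have constants $1$, $1$, $\kappa_A-1$ and $\kappa_B-1$. □

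**Lemma 1.5.** *Let $T$ be asymptotically nonexpansive with nonincreasing constants $h_n$, and let $p\in F(T)$. There are convex functions $\Phi_n$ on $C$ such that*

$$\|x-p\|^2\le\Phi_{n+1}(x)\le\Phi_n(x)\le h_n^2\|x-p\|^2,\tag{1.4}$$

*and such that, whenever $x,v\in C$ and $\|v-p\|^2\le\|x-p\|^2-\|x-v\|^2/\kappa$,*

$$\Phi_n(T^nv)\le\big(1+\Lambda(h_n^2-1)\big)\Phi_n(x).\tag{1.5}$$

*Proof.* Define

$$d_n(x,y)=\max\Big\{\|x-y\|,\ \sup_{m\ge n}\|T^mx-T^my\|\Big\}.$$

Then $\|x-y\|\le d_{n+1}(x,y)\le d_n(x,y)\le h_n\|x-y\|$, and $T^n$ is nonexpansive for $d_n$. Let $U_n(x)$ be the infimum of those $l$ for which some path $c:[0,1]\to C$ from $x$ to $p$ is $l$-Lipschitz for $d_n$. Then

$$\|x-p\|\le U_{n+1}(x)\le U_n(x)\le h_n\|x-p\|,\qquad U_n(T^nx)\le U_n(x).$$

Fix $v,z\in C$ and such a path $c$ from $z$ to $p$, with constant $l$. Put $y(t)=c(t)-v$, $y_0=z-v$ and $y_1=p-v$. Joining $v$ to $c(t)$ by a segment and then following $c$ gives $U_n(v)\le h_n\|y(t)\|+(1-t)l$. By convexity of the square,

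$$U_n(v)^2\le(1-t)l^2+h_n^2\|y(t)\|^2/t\qquad(0<t\le1).$$

Integrate against the probability measure with density $\tau/t^2$ on $[\tau,1]$ and an atom of mass $\tau$ at $1$. Its mean is $\Lambda$, so

$$U_n(v)^2\le(1-\Lambda)l^2+h_n^2Y,\qquad Y=\tau\int_\tau^1\frac{\|y\|^2}{t^3}\,dt+\tau\|y_1\|^2.$$

Expanding the square and integrating by parts, we find

$$\begin{aligned}0&\le\int_\tau^1\frac\tau t\Big\|y'-\frac yt+\frac{y_0}\tau\Big\|^2dt\\&=\tau\int_\tau^1\frac{\|y'\|^2}t\,dt+\frac{\|y(\tau)-y_0\|^2}\tau-Y+2\langle y_0,y_1\rangle-\frac{1+\log\tau}\tau\|y_0\|^2.\end{aligned}$$

Since $\|y'\|\le l$ almost everywhere, the first two terms on the right sum to at most $\Lambda l^2$. Hence (1.3) gives

$$Y\le\Lambda l^2+\|v-p\|^2-\|z-p\|^2+\|z-v\|^2/\kappa.$$

Letting $l\downarrow U_n(z)$, we obtain

$$U_n(v)^2\le\big(1+\Lambda(h_n^2-1)\big)U_n(z)^2+h_n^2\Big[\|v-p\|^2-\|z-p\|^2+\frac{\|z-v\|^2}\kappa\Big].\tag{1.6}$$

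Let $\Phi_n(x)$ be the infimum of $\sum t_iU_n(z_i)^2$ over all finite convex combinations $x=\sum t_iz_i$ of points of $C$. This function is convex and satisfies (1.4). The bracket in (1.6) is concave in $z$, since $\kappa\ge1$, and by hypothesis it is nonpositive at $z=x$. Averaging (1.6) over the $z_i$ therefore yields $U_n(v)^2\le(1+\Lambda(h_n^2-1))\Phi_n(x)$. Finally, $\Phi_n(T^nv)\le U_n(T^nv)^2\le U_n(v)^2$. □

The next lemma supplies the extremal curve. Write $e_\varphi=(\cos\varphi,\sin\varphi)$ and $\vartheta(s)=-\log\max\{1-s,\tau\}$ for $s\ge0$. Let $g$ be the odd Lipschitz function given for $r\ge0$ by

$$g(r)=r-(r-1)_+\log^2\tau-\int_0^r\Big(\vartheta(s)-1+\tau-\frac\tau\kappa\Big)^2ds-\nu r,\qquad\nu=\frac{\tau^2(\kappa-1)}{\kappa^2}.$$

We have $\int_0^1\vartheta=1-\tau$ and $\int_0^1\vartheta^2=2-2\tau+2\tau\log\tau$. Consequently

$$g(1)=\tau^2(1-1/\kappa)-2\tau\log\tau=\Lambda.\tag{1.7}$$

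**Lemma 1.6.** *For small $\omega>0$, put $M=1/\cos\omega$, $\varepsilon=M-1$ and $\varphi_1=\tau\omega(\kappa-1)/\kappa$. There are odd mappings $c=(c_1,c_2):\mathbb R\to\mathbb R^2$ and $\ell:\mathbb R^2\to\mathbb R$, respectively $1$-Lipschitz and $M$-Lipschitz, with $\ell(c(t))=t$ and $|c_2(t)|\le\omega|t|$. Moreover, uniformly in $r>0$ as $\omega\to0$,*

$$\langle c(\ell(re_0)),e_{\varphi_1}\rangle=r+\varepsilon\big(g(r)+\nu r\big)+o(\varepsilon)r.\tag{1.8}$$

*Proof.* Put $\chi(t)=\vartheta(|t|/M)\tan\omega$ and $\chi_0=\log(1/\tau)\tan\omega$. Since $\tau>1/e$, we have $0\le\chi\le\chi_0\le\omega$ for small $\omega$. Define

$$c(t)=\int_0^te_{\omega-\chi(s)}\,ds,\qquad\ell_0(z)=M\Big(1-\max_{0\le\varphi\le\chi_0}\langle e_0-z,e_{-\varphi}\rangle\Big).$$

The bounds on $c$ are immediate. For $0\le t\le t_0:=M(1-\tau)$, differentiation verifies that

$$e_0-c(t)=(1-t/M)e_{-\chi(t)}.$$

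For $t\ge t_0$,

$$\langle e_0-c(t),e_{-\varphi}\rangle=\tau\cos(\chi_0-\varphi)-(t-t_0)\cos(\omega-\chi_0+\varphi).$$

This is largest at $\varphi=\chi_0$, where it equals $1-t/M$. Thus $\ell_0(c(t))=t$ for all $t\ge0$.

Set $\ell(z)=\ell_0(z)_+-\ell_0(-z)_+$. As $\ell_0(z)\le Mz_1$, one of these two terms vanishes on each of the half-planes $\pm z_1\ge0$. So $\ell$ is odd and $M$-Lipschitz, and $\ell\circ c$ is the identity. For $r\ge0$,

$$\ell(re_0)=M\big(r-(r-1)_+(1-\cos\chi_0)\big).$$

Since $\omega^2\sim2\varepsilon$, we have $1-\cos\chi_0=\varepsilon\log^2\tau+o(\varepsilon)$ and, uniformly in $s\ge0$,

$$\langle c'(s),e_{\varphi_1}\rangle=1-\varepsilon\big(\vartheta(s)-1+\tau-\tau/\kappa\big)^2+o(\varepsilon).$$

Integration over $[0,\ell(re_0)]$ gives (1.8). □

The rate $g(r)/r$ equals $\Lambda$ at the radius $r=1$. To sustain growth near this rate, we shall move the iterate through copies of the spiral of increasing size. Let $E=L^2(\mathbb R)=\bigoplus_{i\in\mathbb Z}E_i$, where $E_i=L^2([i,i+1])$. For $z\in\mathbb R^k$ and $\xi\in E$, write $z\otimes\xi=(z_1\xi,\dots,z_k\xi)$.

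**Lemma 1.7.** *Let radii $R_i>0$ be given, and let $\psi:\mathbb R^k\to\mathbb R^l$ be odd and Lipschitz. There is a mapping $\hat\psi:E^k\to E^l$ with the same Lipschitz constant, which is a direct sum of mappings $E_i^k\to E_i^l$ and satisfies*

$$\hat\psi(z\otimes\xi)=R_i\psi(z/R_i)\otimes\xi\qquad(z\in\mathbb R^k,\ \xi\in E_i,\ \|\xi\|=1).$$

*For $k=1$ this formula determines $\hat\psi$.*

*Proof.* For unit vectors $\xi,\xi'$ with $s=\langle\xi,\xi'\rangle$,

$$\|z\otimes\xi-z'\otimes\xi'\|^2=\tfrac{1+s}2|z-z'|^2+\tfrac{1-s}2|z+z'|^2.$$

Hence the formula is well defined and has the asserted Lipschitz constant. By Kirszbraun's theorem [12], a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Extend to each $E_i^k$. All the extensions vanish at $0$, so their direct sum is defined on $E^k$. □

**Lemma 1.8.** *Let $\psi:\mathbb R\to\mathbb R$ be odd and Lipschitz with $\psi(1)>0$, and let $R_0,Q>0$. There are radii $R_i$, a bounded skew-adjoint operator $K$ on $E$, and a solution of*

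$$a'=Ka+\hat\psi(a)\tag{1.9}$$

*such that $\|a(0)\|=R_0$ and $\|a(t_*)\|>Q$ for some $t_*>0$.*

*Proof.* Let $l$ be the Lipschitz constant of $\psi$. Choose $\eta\in(0,1)$ so small that $\psi(r)/r\ge\psi(1)/2$ for $|\log r|\le l\eta$, and

$$b:=(1-\eta)\psi(1)/2-l\eta>0.$$

Let $S(t)$ be translation to the right by $t/\eta$. Take $a(0)$ of norm $R_0$, supported in $[-\eta,0]$. For any radii, the equation

$$a(t)=S(t)a(0)+\int_0^tS(t-s)\hat\psi(a(s))\,ds$$

has a unique continuous solution.

On each $E_i$, the mapping $\hat\psi$ multiplies its argument by a scalar of modulus at most $l$. Apply Gronwall's inequality to the part of $S(-t)a(t)$ outside $[-\eta,0]$. It shows that $a(t)$ is supported in $[t/\eta-\eta,t/\eta]$. Also,

$$(\log\|a\|)'=\langle\hat\psi(a),a\rangle/\|a\|^2\in[-l,l].$$

By the support property, the solution up to time $i\eta$ does not depend on $R_j$ for $j\ge i$. We may thus put $R_i=R_0$ for $i<0$ and define successively $R_i=\|a(i\eta)\|$ for $i\ge1$.

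For $i\eta+\eta^2\le t\le(i+1)\eta$ we have $a(t)\in E_i$ and $|\log(\|a(t)\|/R_i)|\le l\eta$. So $(\log\|a\|)'\ge\psi(1)/2$ there. It follows that $\log(R_{i+1}/R_i)\ge b\eta$, and $\|a(t_*)\|>Q$ for some $t_*$.

Keep these radii. Let $K_m$ be the generator of $S$ with its Fourier multiplier cut off outside $[-m,m]$. Then $K_m$ is bounded and skew-adjoint, and $e^{tK_m}\to S(t)$ strongly. Let $a_m$ solve (1.9) with $K=K_m$ and initial value $a(0)$. Variation of constants gives

$$\|a_m(t)-a(t)\|\le\epsilon_m(t)+l\int_0^t\|a_m(s)-a(s)\|\,ds,$$

where, by dominated convergence, $\epsilon_m\to0$ pointwise and boundedly on $[0,t_*]$. Thus $a_m(t_*)\to a(t_*)$, and $K=K_m$ works for large $m$. □

## 2. Main Results

**Theorem 2.1.** *Let $\{x_n\}$ be generated by (1.1) under the standing conditions, and put $L=\limsup\gamma_n(h_n-1)/\alpha_n$. Suppose that either*

*(a) $L<1-\rho$, or*

*(b) $\{h_n\}$ is nonincreasing and $L<(1-\rho)/\Lambda$.*

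*Then $\{x_n\}$ converges strongly to the unique point $p$ with $p=P_\Omega f(p)$.*

*Proof.* By Lemmas 1.1 and 1.2, $\Omega$ is closed and convex, so $p$ exists and is unique. In case (a), put $\Phi_n=\|\cdot-p\|^2$ and $\theta=1$. In case (b), take $\Phi_n$ from Lemma 1.5 and put $\theta=\Lambda$. In both cases (1.4) holds, $\sigma:=1-\rho-\theta L>0$, and Lemma 1.4 gives

$$\Phi_n(T^nv_n)\le\big(1+\theta(h_n^2-1)\big)s_n,\qquad s_n:=\Phi_n(x_n).\tag{2.1}$$

Since $\liminf\gamma_n>0$, we have $h_n-1=O(\alpha_n)$. All estimates below are for large $n$. Set

$$w_n=\frac{\beta_nx_n+\gamma_nT^nv_n}{1-\alpha_n},\qquad D_n=\|x_n-u_n\|^2+\|u_n-v_n\|^2+\|x_n-T^nv_n\|^2.$$

Then $\|w_n-p\|\le h_n\sqrt{s_n}$. Convexity and (2.1) imply

$$\Phi_n(w_n)\le\big(1+(2\theta L+o(1))\alpha_n\big)s_n.\tag{2.2}$$

The identity for the squared norm of a convex combination, Lemma 1.4 and (iii) give a constant $c_0>0$ with

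$$\Phi_n(w_n)\le h_n^2\|w_n-p\|^2\le h_n^4s_n-c_0D_n.\tag{2.3}$$

To treat the viscosity term, let $t=\sqrt{\alpha_n}$ and $w'_n=(1-t)w_n+tf(x_n)$. Then $x_{n+1}=(1-t)w_n+tw_n'$, so

$$s_{n+1}\le(1-t)\Phi_n(w_n)+th_n^2\|w_n'-p\|^2.$$

Using $2\langle f(x_n)-f(p),w_n-p\rangle\le\rho(s_n+\|w_n-p\|^2)$, we get

$$\|w_n'-p\|^2\le\big(1-(2-\rho)t\big)\Phi_n(w_n)+\rho ts_n+tb_n+O(t^2)(1+s_n),$$

where $b_n=2\langle f(p)-p,w_n-p\rangle$. As $h_n^2=1+O(t^2)$, it follows that

$$s_{n+1}\le\big(1-(2-\rho)\alpha_n\big)\Phi_n(w_n)+\rho\alpha_ns_n+\alpha_nb_n+O(\alpha_n^{3/2})(1+s_n).\tag{2.4}$$

Combining this with (2.2),

$$s_{n+1}\le(1-\sigma\alpha_n)s_n+\alpha_n\big(b_n+o(1)\big).\tag{2.5}$$

Because $b_n\le\sigma s_n/2+O(1)$, the sequence $\{s_n\}$ is bounded.

We now separate the indices, in the spirit of Maingé [14]. By (2.3) and (2.4), $s_{n+1}\le s_n-c_0D_n/2+O(\alpha_n)$. Hence

$$s_{n+1}\le(1-\sigma\alpha_n)s_n\quad\text{if }D_n>\sqrt{\alpha_n}.\tag{2.6}$$

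Consider any subsequence along which $D_n\le\sqrt{\alpha_n}$ and $w_n\rightharpoonup z$. Along it, $x_n$, $u_n$ and $v_n$ also converge weakly to $z$. By (v),

$$\|v_n-Tv_n\|\le(1+h_1)\|v_n-T^nv_n\|+\|T^nv_n-T^{n+1}v_n\|\to0.$$

Also $u_n-Gu_n\to0$, so Lemma 1.2 gives $z\in F(T)\cap\Gamma$.

From (A2), $F(y,u_n)\le\langle y-u_n,u_n-x_n\rangle/r_n\to0$. Thus $F(y,z)\le0$ for all $y\in C$, by (A4). For $y_t=ty+(1-t)z$ with $0<t\le1$, we obtain $0=F(y_t,y_t)\le tF(y_t,y)$. Now (A3) gives $z\in EP(F)$.

Therefore $z\in\Omega$ and $\langle f(p)-p,z-p\rangle\le0$. So $\limsup b_n\le0$ along the indices with $D_n\le\sqrt{\alpha_n}$, if there are infinitely many. Use (2.5) at these indices and (2.6) at the others. Lemma 1.3 yields $s_n\to0$. □

**Theorem 2.2.** *Let $\alpha,\beta>0$, $\lambda\in(0,2\alpha)$, $\mu\in(0,2\beta)$, $\rho\in[0,1)$, $\gamma\in(0,1)$ and $\{r_n\}$ with $\inf r_n>0$ be given. For each of the following two requirements, there are weights and data in a separable Hilbert space that satisfy it and the standing conditions, with $\gamma_n\equiv\gamma$, $f=\rho I$ and $\Omega=\{0\}$, and for which the sequence (1.1) is unbounded.*

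*(a) $T$ is linear and $\gamma(h_n-1)/\alpha_n\to1-\rho$.*

*(b) Both $\{\alpha_n\}$ and $\{h_n\}$ are nonincreasing, and $\gamma(h_n-1)/\alpha_n\to(1-\rho)/\Lambda$.*

*Proof.* We always take $\alpha_n<1-\gamma$, $\beta_n=1-\gamma-\alpha_n$ and $f=\rho I$. Call a set of data $(H,C,F,A,B,T,x_1)$ a *block* if it has these properties:

- $0\in\Omega$, and $\|x_1\|$, $\|\lambda A0\|$, $\|\mu B0\|$ are at most $2$.
- $F(x,y)=q(y)-q(x)$ for a seminorm $q\le\|\cdot\|$.
- $T^mx\to0$ and $\|T^{m+1}x-T^mx\|\le7\|x\|/m$ for all $x\in C$.

For such an $F$, the point $T_rx$ minimizes $rq+\frac12\|\cdot-x\|^2$ over $C$.

It suffices to construct the required sequences $\alpha_n,h_n$, together with blocks indexed by $j\ge1$, such that every $T_j^m$ is $h_m$-Lipschitz and some iterate in block $j$ has norm greater than $Q_j=j2^j$. Indeed, on $\bigoplus H_j$ put

$$C=\{x:2^jx^j\in C_j\ \forall j\},\qquad(Tx)^j=2^{-j}T_j(2^jx^j),\qquad q(x)=\sum_j2^{-j}q_j(x^j).$$

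Define $A$ and $B$ in the same way as $T$, let $F(x,y)=q(y)-q(x)$, and multiply the $j$th starting point by $2^{-j}$. Projections and resolvents act coordinatewise. Hence the $j$th coordinate of $x_n$ is $2^{-j}$ times the iterate in block $j$, and $\{x_n\}$ is unbounded. Condition (v) and $\Omega=\{0\}$ follow from the properties of blocks.

We proceed by induction, starting from $N_1=1$. At stage $j$, the numbers $\alpha_n>0$ and $h_n>1$ are known for $n<N:=N_j$, and $T_i^m$ is nonexpansive for $i<j$ and $m\ge N$. We construct block $j$ and extend both sequences to $[N_j,N_{j+1})$. Write $Q=Q_j$.

*Proof of (a).* For $0<w\le1$, consider

$$P_w=\begin{pmatrix}1+w&-k\\k&-w\end{pmatrix},\qquad k=\sqrt{w(1+w)}.\tag{2.7}$$

This matrix is idempotent and has norm $1+2w$. Take $w=(1-\rho)(1-\gamma)/(4j)$ and $Z=P_w-(1+w/2)I$. The symmetric part of $Z$ is diagonal with largest entry $w/2$, and

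$$e^{sZ}=e^{-sw/2}\big((1-e^{-s})P_w+e^{-s}I\big).$$

Thus $\|e^{sZ}\|\le\min\{e^{sw/2},(1+2w)e^{-sw/2}\}$ for $s\ge0$. The first column $(m_1(s),m_2(s))$ of $e^{sZ}$ satisfies $m_1(s)=1+sw/2+O(s^2)$ and $|m_2(s)|\le2s$.

Let $C=H=\mathbb R^2$, $A=B=0$, $q(\xi,\eta)=|\eta|$, $x_1=(1,0)$ and $T=e^{tZ}$ with $t>0$. These data form a block. For $n\ge N$, put

$$h_n=\min\{e^{ntw/2},1+2w\},\qquad\alpha_n=\frac j{j+1}\cdot\frac{\gamma(h_n-1)}{1-\rho}.$$

Write $x_n=(\xi_n,\eta_n)$, and fix $s_*>0$ with $2s_*Q\le r_*$. As long as $nt\le s_*$ and the first coordinates have not exceeded $Q$ in modulus, induction gives $|\eta_n|\le r_*$, $v_n=(\xi_n,0)$ and

$$\xi_{n+1}=\big(1-(1-\rho)\alpha_n+\gamma(m_1(nt)-1)\big)\xi_n.$$

If $s_*$ is small enough, this multiplier is at least $1+\gamma wnt/(4j+4)$ for $N\le n\le s_*/t$. As $t\to0$, the product of these lower bounds tends to infinity, while $\xi_N$ has a positive limit.

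Choose $t$ so small that some iterate has norm greater than $Q$ and $\|T^m\|\le h_m$ for $m<N$. Then choose $N_{j+1}$ beyond that iterate, so large that $\|T^m\|\le1$ for $m\ge N_{j+1}$ and $\sum_{N_j\le n<N_{j+1}}\alpha_n\ge1$. This proves (a).

*Proof of (b).* Put $c_j=(1-\rho)/(\gamma\Lambda)+1/j$ and

$$\psi(r)=\gamma g(r)-\frac{1-\rho}{c_j}\,r,\qquad R_0=\prod_{n<N}\big(1-(1-\rho)\alpha_n\big).$$

By (1.7), $\psi(1)>0$. Fix the radii, the operator $K$, the solution $a(\cdot)$ and the time $t_*$ given by Lemma 1.8. We then let $\omega\to0$, in the notation of Lemma 1.6. Put $\delta=\sqrt\omega$ and $\varphi_2=\tau\omega\kappa_A/\kappa$. We may assume $3\omega\le1$ and $2\delta\le r_*$.

First, we define the set, the bifunction and the two forward mappings. Let $J_\varphi:E\to E^2$ be the isometry $J_\varphi b=e_\varphi\otimes b$. Let $q_\varphi(z)$ be the distance from $z$ to $J_\varphi E$, so that $|q_\varphi(z)-q_{\varphi'}(z)|\le|\varphi-\varphi'|\|z\|$. In $H=E^2\times\mathbb R$, take

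$$C=\{(z,t):\delta q_0(z)\le t\le1-\delta q_{\varphi_2}(z)\},\qquad q(z,t)=q_{\varphi_1}(z).$$

For $\|z\|\le1/\delta$,

$$P_C(z,t)=\begin{cases}(J_0J_0^*z,\,0)&\text{if }t\le-1,\ q_0(z)\le\delta,\\(J_{\varphi_2}J_{\varphi_2}^*z,\,1)&\text{if }t\ge2,\ q_{\varphi_2}(z)\le\delta.\end{cases}\tag{2.8}$$

Indeed, both proposed points lie in $C$. In the first case, every $(z',t')\in C$ satisfies

$$\langle z-J_0J_0^*z,\,z'-J_0J_0^*z\rangle+tt'\le\delta q_0(z')-t'\le0.$$

The second case is symmetric.

Write $\lambda'=\lambda/(2\alpha)$, $\mu'=\mu/(2\beta)$ and $O=\exp(\varepsilon K/(\gamma\lambda'))$. The operator $O$ is orthogonal. Let $V_B$ be rotation of $E^2$ by the angle $\varphi_2-\varphi_1$. Let $V_A$ be rotation by $-\varphi_2$, followed by $O$ on both components. Define

$$A(z,t)=\Big(\frac{z-V_Az}{2\alpha},\frac2\lambda\Big),\qquad B(z,t)=\Big(\frac{z-V_Bz}{2\beta},-\frac2\mu\Big).$$

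Since $V_A$ and $V_B$ are isometries, $A$ and $B$ are $\alpha$- and $\beta$-inverse-strongly monotone. By (2.8), $G0=0$.

Next, we define $T$. Let $\pi$ be the projection of $E$ onto the ball of radius $1/\delta$ about $0$. For $b$ in this ball and $0<\zeta\le1$, put

$$\iota(b)=(\hat c(b),\delta\omega\|b\|),\qquad T(z,t)=\iota\big(\zeta\pi\hat\ell(z)\big),\qquad x_1=\iota(a(0)/R_0).$$

We have $\|\hat c(b)\|\le\|b\|$ and $q_0(\hat c(b))\le\omega\|b\|$. So $\iota$ takes its values in the convex set

$$D=\{(z,t)\in C:\delta\omega\|z\|\le t\le\omega,\ q_0(z)\le\delta\}.$$

As $0\in D$, all iterates lie in $D$. Since $\hat\ell\circ\hat c$ is the identity,

$$T^m(z,t)=\iota\big(\zeta^m\pi\hat\ell(z)\big).$$

Therefore $T^m$ is $\zeta^mh$-Lipschitz, where

$$h=M\sqrt{1+\omega^3}=1+\varepsilon+o(\varepsilon),\tag{2.9}$$

and $\|T^{m+1}x-T^mx\|\le h\zeta^m(1-\zeta)\|x\|$. For $\zeta<1$ these data form a block.

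Now we compute the iteration. Let $x_n=(z_n,t_n)\in D$ and $w=J_{\varphi_1}^*z_n$, so that $\|w\|\le1/\delta$. Since $q_{\varphi_1}(z_n)\le2\delta\le r_n$, the unconstrained minimizer of $r_nq+\frac12\|\cdot-x_n\|^2$ is $(J_{\varphi_1}w,t_n)$. It belongs to $C$, because $\delta\omega\|w\|\le t_n\le\omega$. Hence it equals $u_n$. Two applications of (2.8) give

$$P_C(u_n-\mu Bu_n)=(p_BJ_{\varphi_2}w,1),\qquad v_n=(J_0Ww,0),$$

where

$$p_B=(1-\mu')\cos(\varphi_1-\varphi_2)+\mu',\qquad W=p_B\big((1-\lambda')(\cos\varphi_2)I+\lambda'O\big).$$

Here $\|W\|\le1$. We have $1-\lambda'=1/\kappa_A$, $1-\mu'=1/\kappa_B$ and $\varphi_1-\varphi_2=\tau\omega\kappa_B/\kappa$. Thus, in operator norm,

$$W=(1-\varepsilon\nu)I+\varepsilon K/\gamma+o(\varepsilon).\tag{2.10}$$

Take $\zeta=1$ for the moment, and put $a_n=WJ_{\varphi_1}^*z_n$. Then $\|a_n\|\le\|x_n\|$, and (1.1) gives the closed recursion

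$$a_{n+1}=\big(1-\gamma-(1-\rho)\alpha_n\big)a_n+\gamma WJ_{\varphi_1}^*\hat c\big(\pi\hat\ell(J_0a_n)\big).$$

While $M\|a_n\|\le1/\delta$, the projection $\pi$ has no effect. Applying (1.8) in each $E_i$, and then (2.10), we obtain

$$a_{n+1}=\big(1-(1-\rho)\alpha_n\big)a_n+\varepsilon\big(Ka_n+\gamma\hat g(a_n)\big)+o(\varepsilon)\|a_n\|,$$

with an error uniform in $a_n$.

As $\omega\to0$, we have $c(t)/t\to e_0$ uniformly, so $a_1\to a(0)/R_0$. It follows that $a_N\to a(0)$. For $n\ge N$, put $\alpha_n=\varepsilon/c_j$ and $h_n=h$. The recursion becomes

$$a_{n+1}=a_n+\varepsilon\big(Ka_n+\hat\psi(a_n)\big)+o(\varepsilon)\|a_n\|.$$

This is a perturbed Euler scheme for (1.9), whose vector field is globally Lipschitz. Over $\lfloor t_*/\varepsilon\rfloor$ steps its values stay bounded independently of $\varepsilon$, so $\pi$ remains inactive. The discrete Gronwall inequality gives

$$a_{N+\lfloor t_*/\varepsilon\rfloor}\to a(t_*).$$

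Finally, we fix the parameters. Choose $\omega$ so small that:

- this iterate has norm greater than $Q$;
- $|(h-1)/\alpha_N-c_j|<1/j$, which is possible by (2.9);
- $\alpha_N$ and $h-1$ are less than $(1-\gamma)/j$, and less than all earlier values of $\alpha_n$ and $h_n-1$, respectively.

Each iterate depends continuously on $\zeta$, so the first property persists for some $\zeta<1$. Choose $N_{j+1}$ beyond that iterate, with $\zeta^{N_{j+1}}h\le1$ and $(N_{j+1}-N_j)\alpha_N\ge1$.

Then $T_j^m$ is $h_m$-Lipschitz for $m<N_{j+1}$ and nonexpansive afterwards. The resulting sequences are nonincreasing and satisfy (ii), and $(h_n-1)/\alpha_n\to(1-\rho)/(\gamma\Lambda)$. This proves (b). □

For nonincreasing weights, the two theorems give the exact replacement for (1.2).

**Corollary 2.1.** *Assume the standing conditions, and let $\{\alpha_n\}$ be nonincreasing. If*

$$\limsup_{n\to\infty}\frac{h_n-1}{\alpha_n}\le\frac{1-\rho}\Lambda,$$

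*then (1.1) converges strongly to $p=P_\Omega f(p)$. For every admissible $\alpha,\beta,\lambda,\mu,\rho$, this statement is false with any larger constant.*

*Proof.* Replace $h_n$ by $\bar h_n=\sup_{m\ge n}h_m$. Since $\bar h_n-1\le\alpha_n\sup_{m\ge n}(h_m-1)/\alpha_m$, the upper limit is unchanged. As $\limsup\gamma_n<1$, Theorem 2.1(b) applies. For the last assertion, use Theorem 2.2(b) with $\gamma$ close to $1$. □

The mapping $T$ in Theorem 2.2(b) cannot be taken affine.

**Corollary 2.2.** *Assume the standing conditions. If $T$ is affine and $\{h_n\}$ is nonincreasing, the conclusion of Theorem 2.1 holds whenever $L<(1-\rho)(1+1/\kappa)$. Moreover, $1+1/\kappa>1/\Lambda$.*

*Proof.* Put $\theta=\kappa/(1+\kappa)$ and $\Phi_n=d_n(\cdot,p)^2$, with $d_n$ as in Lemma 1.5. These functions are convex and satisfy (1.4). For $z=p+(1-\theta)(x_n-p)$, Lemma 1.4 gives $\|v_n-z\|\le\theta\|x_n-p\|$. Hence

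$$d_n(T^nv_n,p)\le d_n(z,p)+h_n\|v_n-z\|\le(1-\theta+\theta h_n)\,d_n(x_n,p).$$

This implies (2.1), and the proof of Theorem 2.1 applies.

The function $(1-1/\kappa)t^2-2t\log t$ is concave on $(0,1]$. By (1.3), its maximum is $\Lambda$, attained at $\tau$. Taking $t=\theta$ and using $-\log\theta>1-\theta$ gives $\Lambda>\theta$. □

**Remark 2.1.** The weights in Theorem 2.2(b) are constant on long intervals. We have not determined the best constant for a prescribed sequence such as $\alpha_n=n^{-s}/4$, $0<s<1$. The following example shows that it is finite when $\gamma_n\equiv1/2$ and $r_n\equiv1$.

Let $C=H=\bigoplus_N\mathbb R^2$, where $N$ runs through the powers of $2$ with $w:=4N^{-s}\le1$. Take $A=B=0$ and $F(x,y)=\langle Px,y-x\rangle$, where $P$ is the orthogonal projection onto the second coordinates. The resolvent then halves these coordinates.

On the $N$th plane, let $T=(1-\frac w{16N})P_w$, with $P_w$ as in (2.7). There $\|T^m\|\le1+2w$ for all $m$, and $\|T^m\|\le1$ for $m\ge32N$. So we may take $h_m=1+256m^{-s}$. Condition (v) holds and $\Omega=\{0\}$.

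Let $f\equiv x_1$ have components $N^{-1}(1+w,k)$. The $N$th component of $x_n$ is $\xi_n(1+w,k)$, where $\xi_n>0$ and

$$\xi_{n+1}=\frac{\alpha_n}N+\Big[\frac12-\alpha_n+\frac12\Big(1-\frac w{16N}\Big)^n\Big(1+\frac w2\Big)\Big]\xi_n.$$

For $N\le n\le2N$, the bracket is at least $1-\alpha_n+w/8\ge1+N^{-s}/4$. Therefore

$$\xi_{2N+1}\ge\tfrac14N^{-1-s}\big(1+N^{-s}/4\big)^N\to\infty,$$

although $(h_n-1)/\alpha_n$ is constant.
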